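# Automata, Bounded Recall, and Excludability in Stochastic Games

Claude

*Autonomous unpublished manuscript*

We study finite stochastic games with vector payoffs and perfect monitoring, in which Player 1 has bounded computational capacity and Player 2 is unrestricted. For every continuous evaluation of the long-run average payoff we characterize the max-min and min-max levels. Each level is the same whether Player 1 uses probabilistic automata with hidden memory or bounded-recall strategies (with free play in a finite initial phase). It follows that the two classes have the same approachable closed sets and the same excludable closed sets. The two levels may differ, and both may lie below the value of the unrestricted game. With scalar payoffs, automata guarantee no more than stationary strategies, and both levels are semialgebraic functions of the data.

*Key words:* stochastic games; vector payoffs; approachability; excludability; finite automata; bounded recall

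*MSC2020 subject classification:* Primary: 91A15; secondary: 91A20, 91A26

**1. Introduction.** Blackwell [3] asked to which sets a player can steer the average payoff of a repeated game with vector payoffs, and from which sets the opponent can keep it away. Sets of the first kind are called approachable, and sets of the second kind excludable.

Lehrer and Solan examined these notions for a player with bounded capacity. They proved in [11] that finite automata and bounded-recall strategies approach the same closed sets, namely, those that contain a convex approachable set. They proved in [10] that the opponent can exclude any other closed set, with one strategy, against all bounded-recall strategies. For automata, whose memory is random and hidden, they obtained a partial result, and asked whether the two notions of bounded capacity are equivalent.

We answer this question for all finite stochastic games with perfect monitoring. Two difficulties appear that repeated games do not have. First, bounded capacity is costly even when payoffs are scalar: in the Big Match [4] automata guarantee nothing (Amitai [1]). Second, an experiment may have irreversible consequences, so Player 2 cannot simply try strategies until one of them works.

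Let Player 1 maximize a continuous function of the long-run average payoff. Our main result identifies two levels: the most he can guarantee with an automaton, and the least to which one strategy of Player 2 can hold all automata. Each is the least function on the states that satisfies a one-stage inequality and admits no *trap*. A trap is a local analogue of a convex approachable set. In both cases bounded recall does as well as automata.

The equivalence does not come from simulating an automaton by a bounded-recall strategy. We give a game in which a two-state automaton approaches a set against every automaton of Player 2, and no bounded-recall strategy does.

Approachability in stochastic games with unrestricted players was studied by Shimkin and Shwartz [15] and Milman [13]. Finite-memory strategies for multidimensional average payoffs were studied in turn-based games by Velner [17] and by Chatterjee and Doyen [5].

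For scalar games with simultaneous moves, Chatterjee and Ibsen-Jensen [6] computed the states from which finite memory with deterministic updates guarantees almost the highest possible payoff, and showed that stationary strategies suffice there. Our result on stationary strategies covers all payoff levels and hidden random updates. It is also closely related to the theorem of Flesch et al. [8] that nonimproving strategies can be replaced by stationary ones. Hansen et al. [9] bound the growth of memory needed to guarantee the value of Mertens and Neyman [12]. We are not aware of an earlier characterization of the min-max level against automata in stochastic games.

**2. The model and the main results.** We first describe the game and the two classes of strategies. We then define traps and state the results.

**2.1. Stochastic games with vector payoffs.** A game consists of a finite set of states $S$, finite action sets $I$ and $J$, a transition rule $p:S\times I\times J\to\Delta(S)$, and a payoff function $u$ from $S\times I\times J$ to the unit ball of $\mathbb R^d$. At stage $n$ the players know the state $s_n$ and all past states and actions, and they simultaneously choose $i_n$ and $j_n$. The payoff is $u_n=u(s_n,i_n,j_n)$, and $\bar u_n=(u_1+\dots+u_n)/n$.

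Functions of actions are extended bilinearly to mixed actions. For $f:S\to\mathbb R$ we write
$$pf(s,x,y)=\sum_{s'}p(s'\mid s,x,y)f(s').$$

The sets of behavior strategies are $\mathcal S$ and $\mathcal T$. The mixed actions that $\sigma\in\mathcal S$ and $\tau\in\mathcal T$ prescribe at stage $n$ are denoted by $\sigma_n$ and $\tau_n$. By Kuhn's theorem, we may use private lotteries to describe strategies.

Fix a continuous function $g:\mathbb R^d\to[0,1]$, which Player 1 maximizes and Player 2 minimizes. For an initial state $s$, set
$$\underline\gamma_s(\sigma,\tau)=\mathbf E_{s,\sigma,\tau}\Big[\liminf_n g(\bar u_n)\Big],\qquad \overline\gamma_s(\sigma,\tau)=\mathbf E_{s,\sigma,\tau}\Big[\limsup_n g(\bar u_n)\Big].$$

**2.2. Strategies with bounded computational capacity.** An *automaton* has a finite memory set $M$, an initial distribution on $M$, an output rule $M\times S\to\Delta(I)$, and an update rule $M\times S\times I\times J\times S\to\Delta(M)$. The update reads the current memory, the state, the two actions, and the new state. Player 2 does not observe the memory. The strategies implemented by automata form the set $\mathcal S_A$.

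Let $\mathcal A_k$ be the set of automata with $M=\{1,\dots,k\}$ whose nonzero output and update probabilities are at least $1/k$. After adding unreachable memory states, any automaton belongs to $\mathcal A_k$ for all large $k$.

A strategy has *bounded recall* if, for some $t$, its mixed action at every stage $n>t$ is a fixed function of the current state and of the states and actions of the preceding $t$ stages. Play in the first $t$ stages is unrestricted, as in [10, footnote 1]. These strategies form the set $\mathcal S_{BR}\subseteq\mathcal S_A$. Changing a bounded-recall strategy in finitely many initial stages yields a bounded-recall strategy.

DEFINITION 2.1. Let $\mathcal C$ be $\mathcal S_A$ or $\mathcal S_{BR}$, and let $F\subseteq\mathbb R^d$ be nonempty and closed.

(1) $F$ is *approachable with $\mathcal C$* from $s$ if for all $\delta,\varepsilon>0$ there is $\sigma\in\mathcal C$ such that
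$$\mathbf P_{s,\sigma,\tau}\big(\limsup_n d(\bar u_n,F)\le\delta\big)\ge1-\varepsilon,\qquad\forall\tau\in\mathcal T.$$

(2) $F$ is *excludable against $\mathcal C$* from $s$ if there is $\delta>0$ such that for every $\varepsilon>0$ there is $\tau\in\mathcal T$ with
$$\mathbf P_{s,\sigma,\tau}\big(\liminf_n d(\bar u_n,F)\ge\delta\big)\ge1-\varepsilon,\qquad\forall\sigma\in\mathcal C.$$

The strategies may depend on $\varepsilon$, as is usual in stochastic games. As in [10], the stage from which the average payoff is far from $F$ may depend on $\sigma$.

**2.3. Traps and stable functions.** Think of $w:S\to[0,1]$ as the level to which Player 2 tries to hold Player 1. For $\eta\ge0$ let
$$Y^w_\eta(s)=\{y\in\Delta(J): pw(s,i,y)\le w(s)+\eta\ \ \forall i\in I\}.$$
These are the mixed actions against which Player 1 cannot raise $w$ by more than $\eta$ in expectation. Note that $Y_1^w(s)=\Delta(J)$. We omit the superscript when $w$ is clear. For a compact set $C$ write $\psi_C(\theta)=\max_{z\in C}\theta\cdot z$.

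DEFINITION 2.2. Let $\eta\in(0,1]$. Let $E\subseteq S$ be a nonempty set on which $w$ equals a constant $c$, and let $C\subseteq\mathbb R^d$ be a nonempty compact convex set on which $g>c$. The pair $(E,C)$ is an *$\eta$-trap* for $w$ if for every unit vector $\theta$ there are mixed actions $(x_s)_{s\in E}$ and a function $h:S\to\mathbb R$ such that, for every $s\in E$:

- (T1) For every $j\in J$, either $p(E\mid s,x_s,j)=1$ or $pw(s,x_s,j)>c$.
- (T2) For every $y\in Y^w_\eta(s)$,
$$\theta\cdot u(s,x_s,y)+ph(s,x_s,y)-h(s)\le\psi_C(\theta).$$

Condition (T1) says that Player 2 can leave $E$ only at a strict expected cost. Condition (T2) is Blackwell's half-space condition, with a correction $h$ for the changing state.

DEFINITION 2.3. A function $w:S\to[0,1]$ is *$\eta$-stable* if $Y_0^w(s)\ne\varnothing$ for every $s$ and $w$ has no $\eta$-trap. It is *stable* if it is $\eta$-stable for every $\eta\in(0,1]$.

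**2.4. Results and examples.** The main result is the following.

THEOREM 2.1. *There is a pointwise least $1$-stable function $w^-$ and a pointwise least stable function $w^+$. For every $s\in S$ and every $\varepsilon>0$:*

*(a) There is $\sigma\in\mathcal S_{BR}$ such that $\underline\gamma_s(\sigma,\tau)\ge w^-(s)-\varepsilon$ for every $\tau\in\mathcal T$.*

*(b) For every $k$ there is $\tau\in\mathcal T$ such that $\overline\gamma_s(\sigma,\tau)\le w^-(s)+\varepsilon$ for every $\sigma\in\mathcal A_k$.*

*(c) For every $\tau\in\mathcal T$ there is $\sigma\in\mathcal S_{BR}$ such that $\underline\gamma_s(\sigma,\tau)\ge w^+(s)-\varepsilon$.*

*(d) There is $\tau\in\mathcal T$ such that $\overline\gamma_s(\sigma,\tau)\le w^+(s)+\varepsilon$ for every $\sigma\in\mathcal S_A$.*

*Hence, for $\mathcal C\in\{\mathcal S_A,\mathcal S_{BR}\}$ and $\gamma\in\{\underline\gamma,\overline\gamma\}$,*
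$$\sup_{\sigma\in\mathcal C}\inf_{\tau\in\mathcal T}\gamma_s(\sigma,\tau)=w^-(s),\qquad \inf_{\tau\in\mathcal T}\sup_{\sigma\in\mathcal C}\gamma_s(\sigma,\tau)=w^+(s).$$

By (b), knowing a bound on the size and precision of the automaton is as useful to Player 2 as knowing the automaton. The difference $w^+-w^-$ is her cost of having no such bound.

For a nonempty closed set $F$, let $w^\pm_\delta$ be the functions that correspond to $g_\delta(z)=\max\{0,1-d(z,F)/\delta\}$.

COROLLARY 2.1. *The following are equivalent:*

- *$F$ is excludable against automata from $s$.*
- *$F$ is excludable against bounded-recall strategies from $s$.*
- *$w^+_\delta(s)=0$ for some $\delta>0$.*

*Similarly, approachability from $s$ with either class is equivalent to $w^-_\delta(s)=1$ for all $\delta>0$.*

With a single state, a trap is a convex approachable set on which $g>c$. The theorem then answers the question of [10] in its original form (Remark 3.1).

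COROLLARY 2.2. *Suppose that $d=1$, that payoffs lie in $[0,1]$, and that $g(z)=z$ on $[0,1]$. Then the strategy in (a) can be taken stationary, and the strategy in (c) stationary from some stage on. The functions $w^-$ and $w^+$ are semialgebraic in $(p,u)$. For rational data their values are algebraic numbers that can be computed.*

COROLLARY 2.3. *If at each state at most one player influences the transition, or if $w^-$ is constant, then $w^-=w^+$.*

In the examples the actions are $T,B$ and $L,R$, and $z^*$ denotes an absorbing state with payoff $z$. In the first two examples $g(z)=z$ on $[0,1]$.

EXAMPLE 2.1. In the Big Match there is one nonabsorbing state $s$:

| | $L$ | $R$ |
|---|---|---|
| $T$ | $1^*$ | $0^*$ |
| $B$ | $0$ | $1$ |

Let $w(0^*)=0$, $w(1^*)=1$, and $w(s)=c$. Then $Y_\eta(s)=\{y:y_L\le c+\eta\}$. No trap contains an absorbing state, and (T1) with $j=R$ forces $x_s=B$. Thus an $\eta$-trap exists if and only if $1-c-\eta>c$. Therefore $w^-(s)=0$ and $w^+(s)=1/2$, and the restricted game has no value.

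EXAMPLE 2.2. The next game is of the type studied by Bewley and Kohlberg [2]. The payoff is $0$ at state $a$ and $1$ at state $b$. The entries give the next state.

| | $(B,L)$ | $(B,R)$ | $(T,L)$ | $(T,R)$ |
|---|---|---|---|---|
| $a$ | $a$ | $b$ | $b$ | $0^*$ |
| $b$ | $b$ | $a$ | $a$ | $1^*$ |

The discounted values satisfy $v_a+v_b=1$ and $v_a(2v_b-v_a)=(1-\lambda)v_b^2$. By [12], the unrestricted game has value $1/2$ at both states.

We claim that the indicator $w$ of $1^*$ is stable. We have $L\in Y_0$ at $a$ and $b$, and a trap must satisfy $E\subseteq\{a,b\}$. If $a\in E$, then (T1) with $j=R$ forces $x_a=B$. Then (T2) with $y=L$ gives $0\in C$, which is impossible. If $E=\{b\}$, then (T1) with $j=L$ forces $x_b=B$, and (T1) fails for $j=R$.

Hence $w^+(a)=w^+(b)=0$. Although the value is $1/2$, one strategy of Player 2 holds every automaton to $\varepsilon$.

EXAMPLE 2.3. The equivalence requires Player 2 to be unrestricted. Let $F=\{0,1\}$, and again let the payoff be $0$ at $a$ and $1$ at $b$.

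| | $(B,L)$ | $(B,R)$ | $(T,L)$ | $(T,R)$ |
|---|---|---|---|---|
| $a$ | $a$ | $b$ | $b$ | $1^*$ |
| $b$ | $b$ | $a$ | $b$ | $a$ |

Consider an automaton that becomes *active* whenever the play enters $a$. While active, it plays both actions with equal probability, and after each stage at $a$ it becomes *inactive* with probability $1/2$. While inactive, it plays $B$.

Against an automaton of Player 2 the play is a finite Markov chain. Suppose that a recurrent class contains both $a$ and $b$. Because Player 1 may become inactive, Player 2 must play $R$ with positive probability after some run of $(B,L)$ that follows an entry to $a$. The same run can occur with Player 1 still active, so $1^*$ can be reached, a contradiction. Thus $\bar u_n$ converges to a point of $F$.

Against a bounded-recall strategy, a suitable automaton of Player 2 knows Player 1's mixed action. At $a$ she plays $R$ if $T$ has probability zero, and $L$ otherwise. The play is never absorbed, and the lengths of the visits to $a$ have uniformly geometric tails. She counts the length of each visit, up to a large bound, and then stays equally long at $b$. The long-run average is close to $1/2$.

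**3. Proofs.** We use a standard fact about Markov chains. Let $\mathcal P$ be a compact set of finite stochastic matrices that all have the same zero entries. The Cesàro limit $P^*$ is continuous on $\mathcal P$, its zero entries do not depend on $P$, and, uniformly on $\mathcal P$,
$$\frac1n\sum_{t<n}P^t-P^*=\frac1n(\mathrm{Id}-P^n)(\mathrm{Id}-P+P^*)^{-1}=O(1/n).\tag{1}$$
If all entries are positive, then $P^n\to P^*$ at a uniform exponential rate.

**3.1. What bounded recall achieves.** We show that Player 1 can exploit a trap with bounded recall. It will follow that a maximal function that he can defend has no trap.

LEMMA 3.1. *Let $(E,C)$ be an $\eta$-trap for $w$ and let $\delta>0$. There is $\sigma^E\in\mathcal S_{BR}$ that uses finitely many mixed actions in $E$, all satisfying (T1), with the following property. For every $(\sigma,\tau)$, we have $\limsup_n d(\bar u_n,C)\le\delta$ almost surely on the event*
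$$\{s_n\in E,\ \sigma_n=\sigma^E_n,\text{ and }\tau_n\in Y_\eta(s_n)\text{ for all large }n\}.$$

PROOF. Let $R\ge1$ bound the norms of the points of $C$, and fix $\zeta>0$. Let $\Theta$ be a finite $\zeta$-net of the unit sphere, and let $(x^\theta,h^\theta)$ be as in Definition 2.2. Put $\Lambda=(1+2\max_\Theta\|h^\theta\|_\infty)/\zeta$. For a unit vector $e$, set
$$H_e(s)=\min_{\theta\in\Theta}\big(h^\theta(s)+\Lambda|e-\theta|\big).$$
A minimizer $\theta$ satisfies $|e-\theta|\le2\zeta$ and $H_e(\cdot)-H_e(s)\le h^\theta(\cdot)-h^\theta(s)$. For $s\in E$ let $x(e,s)=x^\theta_s$.

For $\xi\ne0$ set $H_\xi=|\xi|H_{\xi/|\xi|}$ and $x(\xi,s)=x(\xi/|\xi|,s)$. Let $H_0=0$, and let $x(0,s)$ be any of the $x_s^\theta$. Then $H_\xi$ is Lipschitz in $\xi$. By (T2), for $s\in E$ and $y\in Y_\eta(s)$,
$$\xi\cdot u(s,x(\xi,s),y)+pH_\xi(s,x(\xi,s),y)-H_\xi(s)\le\psi_C(\xi)+4R\zeta|\xi|.\tag{2}$$

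Take $\lambda\in(0,1)$ and $t$ with $(1-\lambda)^t\le\lambda$. Define
$$z_n=\lambda\sum_{m=1}^t(1-\lambda)^{m-1}u_{n-m},\qquad \xi_n=z_n-\operatorname{proj}_C(z_n),$$
where $u_n=0$ for $n\le0$. The strategy $\sigma^E$ plays $x(\xi_n,s_n)$ in $E$ and a fixed action elsewhere. It has recall $t$. We have
$$z_{n+1}-z_n=\lambda(u_n-z_n)+O(\lambda^2).\tag{3}$$
Also $|\xi_n|\le2R$ and $\psi_C(\xi_n)=\xi_n\cdot z_n-|\xi_n|^2$. By (2) and the strong law for bounded martingale differences, almost surely on the given event,
$$\limsup_N\frac1N\sum_{n\le N}\Big(|\xi_n|^2+\xi_n\cdot(u_n-z_n)+H_{\xi_n}(s_{n+1})-H_{\xi_n}(s_n)\Big)\le8R^2\zeta.$$

Because $|\xi_{n+1}-\xi_n|=O(\lambda)$, the terms in $H$ telescope up to $O(\lambda)$ per stage, with a constant that depends on $\zeta$. The function $\frac12d(\cdot,C)^2$ has a $1$-Lipschitz gradient, which equals $\xi_n$ at $z_n$. Its increment from $z_n$ to $z_{n+1}$ is therefore at most $\lambda\xi_n\cdot(u_n-z_n)+O(\lambda^2)$. Since these increments telescope, the average of $\xi_n\cdot(u_n-z_n)$ is asymptotically at least $-O(\lambda)$.

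It follows that the average of $|\xi_n|^2$ is asymptotically at most $8R^2\zeta+O(\lambda)$. By (3), $\bar u_N$ is within $O(\lambda)+o(1)$ of the average of $z_1,\dots,z_N$. As $d(\cdot,C)$ is convex, it remains to choose $\zeta$ and then $\lambda$ small. $\square$

PROPOSITION 3.1. *Some $1$-stable function satisfies assertion (a) of Theorem 2.1, and some stable function satisfies assertion (c).*

PROOF. For $\rho\in(0,1]$, let $\mathcal W_\rho$ be the set of functions $w:S\to[0,1]$ for which some $\sigma\in\mathcal S_{BR}$ has two properties:

- (D1) $pw(s,x,j)\ge w(s)$ for every $s$, every mixed action $x$ that $\sigma$ uses at $s$, and every $j$.
- (D2) For every initial state and every $(\sigma',\tau)$, we have $\liminf_n g(\bar u_n)\ge\limsup_n w(s_n)$ almost surely on the event that $\sigma'_n=\sigma_n$ and $\tau_n\in Y^w_\rho(s_n)$ for all large $n$.

The zero function belongs to $\mathcal W_1$.

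*Step 1. Defending the Functions in $\mathcal W_\rho$.* If $w\in\mathcal W_1$, then under $\sigma$ the process $w(s_n)$ is a bounded submartingale. By (D2), $\underline\gamma_s(\sigma,\tau)\ge w(s)$ for every $\tau$. Thus (a) holds for every function in the closure of $\mathcal W_1$.

Now let $w\in\mathcal W_\rho$ and fix $\tau$. Let $\sigma'$ follow $\sigma$, except when $\tau_n\notin Y_\rho(s_n)$. In that case it plays an action $i$ with $pw(s_n,i,\tau_n)>w(s_n)+\rho$. Again $w(s_n)$ is a submartingale, and the expected number of exceptional stages is at most $1/\rho$. By (D2), $\underline\gamma_s(\sigma',\tau)\ge w(s)$.

The strategy that follows $\sigma'$ for $N$ stages and $\sigma$ afterwards has bounded recall. Its payoff differs from that of $\sigma'$ by at most the probability of an exceptional stage after $N$, which tends to zero. Thus (c) holds for every function in the closure of $\bigcup_\rho\mathcal W_\rho$.

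*Step 2. Maximal Functions Are Stable.* Let $w^*$ maximize $\sum_s w(s)$ over one of these two closures. Suppose that $w^*$ is not $\eta$-stable, where $\eta=1$ in the first case and $\eta$ is arbitrary in the second. Then there are a nonempty set $E$ on which $w^*=c$, a strategy $\sigma^E\in\mathcal S_{BR}$, and $\beta\in(0,1-c]$ such that:

(i) If $\sigma^E$ uses $x$ at $s\in E$, then every $j$ satisfies $p(E\mid s,x,j)=1$ or $pw^*(s,x,j)\ge c+\beta$.

(ii) Almost surely on the event in Lemma 3.1, taken for $w^*$, we have $\liminf_n g(\bar u_n)\ge c+\beta$.

If there is a trap, this follows from Lemma 3.1. If $Y_0^{w^*}(s)$ is empty, the minimax theorem gives $x$ with $pw^*(s,x,j)>w^*(s)$ for all $j$. We then take $E=\{s\}$ and let $\sigma^E$ play $x$, so that the event in (ii) is null.

Let $\alpha=\min\{\beta,\eta\}/4$. Choose $w\in\mathcal W_\rho$, with associated strategy $\sigma$, such that $\|w-w^*\|_\infty<\alpha/|S|$. In the first case take $\rho=1$. Define $w'=c+\alpha$ on $E$ and $w'=w$ elsewhere. Then
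$$w'\ge w,\qquad\|w'-w^*\|_\infty\le\alpha,\qquad\sum_sw'(s)>\sum_sw^*(s).$$
Let $\sigma^+$ follow $\sigma^E$ in $E$ and $\sigma$ elsewhere. Put $\rho'=1$ in the first case and $\rho'=\min\{\rho,\eta/2\}$ in the second. We reach a contradiction by showing that $\sigma^+$ witnesses $w'\in\mathcal W_{\rho'}$.

Outside $E$, (D1) follows from $w'\ge w$. In $E$, by (i), each action of Player 2 either keeps the play in $E$ or raises $w'$ by at least $\beta/2$ in expectation. This proves (D1).

It also shows that, from any stage until the next deviation from $\sigma^+$, the expected number of departures from $E$ is at most $2/\beta$. On the event in (D2), the play therefore almost surely ends up staying outside $E$ or staying in $E$. Outside $E$ we have $Y^{w'}_{\rho'}(s)\subseteq Y^w_\rho(s)$, and (D2) for $w$ applies. In $E$ we have $Y^{w'}_{\rho'}(s)\subseteq Y^{w^*}_\eta(s)$, and (ii) applies. This proves (D2). $\square$

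**3.2. What Player 2 achieves against automata.** We now prove the converse bounds.

PROPOSITION 3.2. *If $w$ is $1$-stable, then assertion (b) of Theorem 2.1 holds with $w$ in place of $w^-$. If $w$ is stable, then assertion (d) holds with $w$ in place of $w^+$.*

As in [10], Player 2 makes successive attempts, which we call *epochs*, until one of them lasts forever. Here an epoch must also be almost harmless against every strategy, including those it was not designed for.

PROPOSITION 3.3. *Let $w$ be $\eta$-stable, $k\in\mathbb N$, and $\varepsilon>0$. Player 2 has a strategy and a stopping time $\nu\ge1$, which may depend on her private lotteries, with the following properties. Put $c=w(s_1)$, and let $W=w(s_{\nu+1})$ if $\nu<\infty$ and $W=c$ otherwise.*

*(i) On $\{\nu=\infty\}$, $\limsup_n g(\bar u_n)\le c+\varepsilon$.*

*(ii) Against every $\sigma\in\mathcal S$, $\mathbf E[W]\le c+\varepsilon+2\eta$.*

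*(iii) Against every automaton in $\mathcal A_k$, from every memory state, $\mathbf E[W]\le c+\varepsilon$ and $\mathbf P(\nu<\infty,\,W=c)\le1/2$.*

PROOF OF PROPOSITION 3.2. Let $\varepsilon\in(0,1)$ and $\varepsilon_m=2^{-m}\varepsilon/6$. For (b), epoch $m$ uses Proposition 3.3 with $(\eta,k,\varepsilon)$ replaced by $(1,k,\varepsilon_m)$. For (d), it uses $(\varepsilon_m,m,\varepsilon_m)$.

Fix an automaton, which in case (b) belongs to $\mathcal A_k$. Let $W_m$ be the value of $w$ at the start of epoch $m$, kept constant after an infinite epoch. Conditional on the past, including the memory of the automaton, the expectation of $W_{m+1}$ is at most $W_m+3\varepsilon_m$. This follows from (iii) in case (b) and from (ii) in case (d). Hence $W_m$ converges almost surely to a limit $W_\infty$ with $\mathbf E[W_\infty]\le w(s_1)+\varepsilon/2$. Since $w$ has a finite range, $W_m$ is eventually constant.

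For all large $m$, property (iii) applies to the automaton. The conditional probability that epoch $m$ ends without a change in $w$ is then at most $1/2$. Thus almost surely some epoch is infinite, and (i) gives
$$\limsup_n g(\bar u_n)\le W_\infty+\varepsilon/2.\tag{4}$$
Taking expectations completes the proof. $\square$

It remains to construct an epoch. We first find sets of state-memory pairs, called cores, in which Player 2 can reset the automaton at negligible risk. In a core, stability allows her either to change $w$ at a small cost or to keep $g$ low forever.

PROOF OF PROPOSITION 3.3. We prove the statement with $3\varepsilon$ in place of $\varepsilon$. Fix $c$, let $S_c=\{s:w(s)=c\}$, and choose $y^0_s\in Y_0(s)$ for every $s\in S_c$.

*Step 1. Procedures and Their Risk.* For $s\in S_c$ define
$$\ell(s,i,j)=pw(s,i,j)-c,\qquad q(s,i,j)=p(S\setminus S_c\mid s,i,j).$$
We call $\ell$ the *loss*. Note that $|\ell|\le q$.

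A *procedure* is a way of playing for Player 2, starting in $S_c$, together with a stopping rule. Both may use private lotteries. The epoch is assembled from procedures. The whole epoch stops as soon as the state leaves $S_c$ (an *exit*) or Player 2 raises an *alarm*. Its stages are of three kinds.

- At a *base* stage she plays $y^0_s$.
- At a *guarded* stage she has specified a set $I_s\subseteq I$, and plays some $y\in Y_{2\eta}(s)$ with $q(s,i,y)=0$ for all $i\in I_s$. She raises an alarm if Player 1's action is not in $I_s$.
- At a *risky* stage she plays a pure action, selected as in Step 2.

The expected sum of $q$ along the epoch is the probability of an exit. Hence the sum of the losses converges absolutely in $L^1$, and its expectation is $\mathbf E[W]-c$.

Given the past and Player 1's action, the expected loss at a base stage is nonpositive. At a guarded stage it is zero if there is no alarm, and at most $2\eta$ otherwise. Thus, against every strategy,
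$$\mathbf E[W]-c\le\mathbf E[\text{total loss at risky stages}]+2\eta\,\mathbf P(\text{alarm}).\tag{5}$$

The *risk* of a procedure is the least nonnegative bound on its expected total loss at risky stages, over all initial states in $S_c$ and all $\sigma\in\mathcal S$. When procedures are run in succession, the total risk is at most the sum of their risks.

*Step 2. Probing.* Fix a finite procedure $U$, a state $s$, an action $j$, a score function $\phi:I\to(-\infty,1]$, a threshold $B\ge0$, and an integer $n$. To *probe* $(s,j)$, Player 2 privately draws $\kappa$ uniformly from $\{1,\dots,n\}$. She then repeats $\kappa$ times the following: run $U$, and play one more stage, called a probe.

The score of a probe is $\phi(i)$ if the state is $s$ and Player 1 plays $i$. It is zero at other states. The first $\kappa-1$ probes are base stages, and the procedure stops early if the total score exceeds $B$. The $\kappa$th probe is a risky stage with action $j$ if the state is $s$, and a base stage otherwise.

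Against every strategy of Player 1,
$$\mathbf E\big[\text{score of the $\kappa$th probe}\big]\le\frac{B+1}{n},\tag{6}$$
where a probe that is not reached has score zero. To see this, consider the procedure with $n$ probes, all of them base stages, and the same rule for stopping early. Up to and including Player 1's action at the $\kappa$th probe, the two procedures induce the same law. The second does not depend on $\kappa$. So the left side of (6) is $1/n$ times the expected total score in the second procedure, and that total never exceeds $B+1$.

*Step 3. Moves and Cores.* The *pattern* of an automaton in $\mathcal A_k$ is the set of positions of the zeros in its output and update rules. Initial distributions play no role from now on. There are finitely many patterns, and the automata with a given pattern form a compact set.

A *configuration* is a pair $(s,m)\in S_c\times M$, or the absorbing symbol $\dagger$, which stands for an exit. All error terms below are uniform over $A\in\mathcal A_k$ and over initial configurations.

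A *move* is a sequence $Q=(Q_n)$ of procedures without guarded stages, together with stochastic matrices $(Q^A)_{A\in\mathcal A_k}$ on configurations, such that:

- (M1) The duration of $Q_n$ is bounded by a polynomial in $n$, and its risk is $O(1/n)$.
- (M2) Against $A$, the transition matrix of $Q_n$ is $Q^A+O(1/n)$.
- (M3) On each pattern, $Q^A$ is continuous in $A$ and its zero entries are fixed.

Doing nothing is a move, and so is playing one base stage. Finite concatenations of moves and finite lotteries over moves are moves.

Given a move $Q$, the *test* of $(s,j)$ probes $(s,j)$ with $U=Q_{n^2}$, score $\phi(i)=\mathbf 1\{q(s,i,j)>0\}$, and threshold $0$. We claim that the test is a move. Its duration is polynomial. Because $\ell\le\phi$, (6) bounds its risk by $n\cdot O(n^{-2})+1/n$. This proves (M1).

Replacing each run of $Q_{n^2}$ by one step of $Q^A$ changes the transition matrix by $O(1/n)$. Consider now a Markov chain on two copies of the configurations. A step from the first copy consists of $Q^A$ and a base probe, and it ends in the second copy if the score is positive. All points of the second copy are absorbing. The modified test makes $\kappa-1$ steps of this chain. If it is still in the first copy, it then applies $Q^A$ and the last probe. Since $\kappa$ is uniform, (1) gives (M2) and (M3).

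For every pattern and every pair of configurations, choose a move whose limit matrix is positive at that entry, if one exists. Let $G$ be the uniform lottery over the finitely many chosen moves. Then, for every move $Q$,
$$Q^A(\omega,\omega')>0\ \Longrightarrow\ G^A(\omega,\omega')>0.$$
In particular, the relation $G^A(\omega,\omega')>0$ is reflexive and transitive. (This closure construction is in the spirit of the Markov monoid of Fijalkow et al. [7].)

A *core* of $A$ is a recurrent class of $G^A$ other than $\{\dagger\}$. Cores depend only on the pattern. On a core all entries of $G^A$ are positive, and no limit matrix of a move leads out of a core.

For a core $K$, let $I_s$ be the set of actions that $A$ plays with positive probability at some $(s,m)\in K$. We call $(I_s)_{s\in S_c}$ the *signature* of $K$. It determines the sets
$$E=\{s:I_s\neq\varnothing\},\qquad J_s=\{j:q(s,i,j)=0\ \ \forall i\in I_s\},\qquad Z_s=Y_{2\eta}(s)\cap\Delta(J_s).$$
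Because a base stage is a move, $y^0_s\in Z_s$ for $s\in E$. The key property of a core is:
$$\text{if }(s,m)\in K\text{ and Player 2 plays }j\in J_s,\text{ the next configuration is in }K.\tag{7}$$
Indeed, start in $K$ the test of $(s,j)$ built from $G$. Its limit chain remains in $K$ until the last probe, and all its scores are zero. The last application of $G^A$ gives positive probability to $(s,m)$. Hence the limit matrix of the test charges every successor of $(s,m)$ under $j$. As the test is a move, these successors are in $K$.

*Step 4. Diagnosis and Reset.* The *diagnosis* $D_n$ repeats $2n$ times the following: run $G_{n^2}$, and play a base stage. It records the state and Player 1's action at the last $n$ of these base stages. Its risk is $O(1/n)$.

In the limit chain, each repetition reaches a core or $\dagger$ with probability bounded away from zero. Within a core, each repetition displays any given pair $(s,i)$ with $i\in I_s$ with probability bounded away from zero. So with probability $1-O(1/n)$, either $D_n$ ends in an exit, or it ends in a core and has recorded exactly the signature of that core.

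The *reset* $R_n(s)$ runs $G_{n^2}$ exactly $n$ times. It then keeps running $G_{n^2}$ until the state is $s$, but at most $n$ more times. Its duration is polynomial and its risk is $O(1/n)$.

Suppose that the reset starts anywhere in a core $K$ and that $s\in E$. Its final configuration then has law $\pi_s+O(1/n)$. Here $\pi_s$ is the law of the first point in $\{s\}\times M$ of the stationary chain $G^A$ on $K$. The law $\pi_s$ is continuous in $A$ on the pattern, and its support is all of $K\cap(\{s\}\times M)$.

Let $Z=\prod_{s\in E}Z_s$. *Guarded play* of $y\in Z$ consists of guarded stages with the mixed actions $y_s$ and the sets $I_s$. Outside $E$ it uses $y_s^0$ and raises an alarm. By (7), guarded play that starts in $K$ stays in $K$ and raises no alarm.

Starting from $\pi_s$, define two distributions on $E\times I$:

- $f_s$ is the law of the state and Player 1's action at the first stage.
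- $f_{s,y}$ is the limit of the expected frequencies of these pairs under guarded play of $y$.

Let $z_{s,y}=\sum_{s',i}f_{s,y}(s',i)u(s',i,y_{s'})$ be the limit of the expected average payoff. By (1), for fixed $y$ these limits are continuous in $A$ on the pattern and are approached at rate $O(1/n)$. By telescoping, for every function $h$,
$$\sum_{s',i}f_{s,y}(s',i)\big(ph(s',i,y_{s'})-h(s')\big)=0.\tag{8}$$

*Step 5. An Alternative.* We claim that for every $A\in\mathcal A_k$ and every core of $A$, one of the following holds.

(A) There are $f\in\{f_s,f_{s,y}:s\in E,\ y\in Z\}$, a state $s'\in E$, and an action $j$ such that
$$\sum_if(s',i)\big(\ell(s',i,j)-\varepsilon q(s',i,j)\big)<0.$$

(B) There are $(s^1,y^1),\dots,(s^r,y^r)\in E\times Z$, not necessarily distinct, such that
$$g\Big(\frac1r\sum_{t=1}^rz_{s^t,y^t}\Big)<c+\varepsilon.$$

Suppose that both fail. For $s\in E$ consider the compact convex set
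$$X_s=\{x\in\Delta(I_s):\ell(s,x,j)\ge\varepsilon q(s,x,j)\ \ \forall j\in J\}.$$
Since (A) fails, $X_s$ contains $x_s^*=f_s(s,\cdot)$, whose support is all of $I_s$. For the same reason, each $f_{s,y}(s',\cdot)$ is a nonnegative multiple of an element of $X_{s'}$.

Let $C_0$ be the closed convex hull of the points $z_{s,y}$. Since (B) fails, $g\ge c+\varepsilon$ on $C_0$. Choose $\delta>0$ such that $g>c$ on $C=\{z:d(z,C_0)\le\delta\}$. We show that $(E,C)$ is an $\eta$-trap, contradicting the assumption on $w$.

Fix a unit vector $\theta$. Consider the $\lambda$-discounted game with payoff $\theta\cdot u$ in which Player 1 minimizes over $X_s$ and Player 2 maximizes over $Z_s$. By (7), it is a game on $E$. Let $v_\lambda$ solve its Shapley equation [14], and put
$$\mu_\lambda=\max_Ev_\lambda,\qquad h_\lambda=(v_\lambda-\mu_\lambda)/\lambda\le0.$$
The equation becomes
$$h_\lambda(s)+\mu_\lambda=\min_{x\in X_s}\max_{y\in Z_s}\big(\theta\cdot u(s,x,y)+(1-\lambda)\,ph_\lambda(s,x,y)\big).\tag{9}$$
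Let $(x_s^\lambda,y_s^\lambda)$ be a saddle point in (9).

The following limit argument is of the kind used for easy initial states by Thuijsman and Vrieze [16]. Along a sequence $\lambda\to0$, assume that $\mu_\lambda\to\mu$, $y^\lambda\to y\in Z$, and $h_\lambda\to h_0\in[-\infty,0]^E$. The set $E_0=\{s:h_0(s)>-\infty\}$ is nonempty, because $\max h_\lambda=0$. Pass to the limit in (9), using $h_\lambda\le0$. For $s\in E_0$ and $x\in X_s$ we obtain
$$p(E_0\mid s,x,y_s)=1,\qquad\theta\cdot u(s,x,y_s)+ph_0(s,x,y_s)-h_0(s)\ge\mu.$$
Taking $x=x_s^*$ shows that under $y$ no action in $I_s$ leads out of $E_0$. Thus, for $s\in E_0$, the distribution $f_{s,y}$ is carried by $E_0\times I$. Integrating the inequality against $f_{s,y}$ and using (8) gives $\theta\cdot z_{s,y}\ge\mu$. Hence $\mu\le\psi_C(\theta)-\delta$.

Fix $\lambda$ with $\mu_\lambda<\psi_C(\theta)$. Let $h=(1-\lambda)h_\lambda$ on $E$ and $h=0$ elsewhere. Let $x_s$ be a mixture of $x_s^\lambda$ with a sufficiently small positive weight on $x_s^*$. Because $h_\lambda\le h$ on $E$, (9) implies that the affine function
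$$\Phi_s(y)=\theta\cdot u(s,x_s,y)+ph(s,x_s,y)-h(s)-\psi_C(\theta)$$
is nonpositive on $Z_s$.

The mixed action $x_s$ lies in $X_s$ and has support $I_s$. If $j\in J_s$, the play stays in $E$ by (7). If $j\notin J_s$, then $\ell(s,x_s,j)\ge\varepsilon q(s,x_s,j)>0$. This proves (T1).

To obtain (T2), let $y\in Y_\eta(s)$ and $a=y(J\setminus J_s)$. If $a\le\eta/2$, then $y$ conditioned on $J_s$ belongs to $Z_s$, so $\Phi_s(y)\le a\|\Phi_s\|_\infty$. Consequently, for every value of $a$,
$$\Phi_s(y)\le(2/\eta)\|\Phi_s\|_\infty\,a.$$
By (T1), $\ell(s,x_s,y)\ge\beta a$ for a constant $\beta>0$. Replacing $h$ by $h-\Lambda w$ subtracts $\Lambda\ell(s,x_s,y)$ from $\Phi_s(y)$. For large $\Lambda$ this gives (T2), and the claim follows.

*Step 6. Plans.* A *plan* is specified by a signature and by a choice of the states, actions, and elements of $Z$ that appear in (A) or in (B). It is run with a precision parameter $n$. We say that it *succeeds* if it ends in an exit or never stops.

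*The plan for (A).* If $f=f_s$, let $U=R_{n^2}(s)$. If $f=f_{s,y}$, let $U$ be $R_{n^2}(s)$ followed by guarded play of $y$ for a number of stages drawn uniformly from $\{0,\dots,n^2-1\}$. The plan probes $(s',j)$ with this $U$, score $\phi=\ell(s',\cdot,j)-\varepsilon q(s',\cdot,j)$, and threshold $n^{2/3}$. By (6), against every strategy its expected loss at risky stages is at most
$$\varepsilon\,\mathbf P(\text{exit})+O(n^{-1/3}).$$

Suppose that the plan starts in a core with the specified signature. Given any past that ends in this core, a run of $U$ ends in the core with probability $1-O(n^{-2})$. The state and Player 1's action at the next probe have law $f+O(n^{-2})$. We can therefore couple these pairs with independent draws from $f$. Outside an event of probability $O(1/n)$, the coupling holds and there is no alarm or exit before the last probe.

If the inequality in (A) holds, the scores have negative mean. By Kolmogorov's inequality, their partial sums exceed $n^{2/3}$ with probability $O(n^{-1/3})$. The plan then ends in an exit with probability at least
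$$\sum_if(s',i)q(s',i,j)-o(1).$$
This sum is positive, by (A) and $|\ell|\le q$.

*The plan for (B).* Choose an integer $a\geq1$ such that the resets $R_{b^2}(s)$ last $O(b^{a-1})$ stages. The plan is played in blocks $b=n,n+1,\dots$. In block $b$, for $t=1,\dots,r$ in turn, Player 2 runs $R_{b^2}(s^t)$ and then plays $y^t$, guarded, for $b^a$ stages.

At the end of each block $b\ge2n$, she computes the average payoff since the start of the plan. She stops if the value of $g$ at this average exceeds $c+\varepsilon$.

The risk is $\sum_{b\ge n}O(b^{-2})=O(1/n)$. For $b\ge2n$, block $b$ occupies a fraction $O(1/b)$ of the time elapsed in the plan. Thus, if the plan never stops, $\limsup g(\bar u_N)\le c+\varepsilon$, whatever the strategy of Player 1.

Suppose that the plan starts in a core with the specified signature. Outside an event of probability $\sum_{b\ge n}O(b^{-2})$, the guarded phases coincide with independent phases that start from the laws $\pi_{s^t}$, and there is no alarm or exit. The expected average payoff of such a phase is $z_{s^t,y^t}+O(b^{-a})$. The resets occupy a fraction $O(1/n)$ of the time.

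By Hoeffding's inequality, for fixed $\delta>0$ and large $n$, the average at the end of block $b\ge2n$ is farther than $\delta$ from $\frac1r\sum_tz_{s^t,y^t}$ with probability exponentially small in $b$, apart from the exceptional event above. If the inequality in (B) holds, the plan therefore never stops with probability $1-o(1)$.

*A finite list of plans.* The inequalities in (A) and (B) are strict, and their terms are continuous on each pattern. Hence they hold with a uniform margin on a neighborhood of $A$ in its pattern. By Step 5 and compactness, there are a finite list of plans and a number $\rho_0>0$ with the following property, for all large $n$. For every $A\in\mathcal A_k$ and every core $K$ of $A$, some plan in the list has the signature of $K$ and succeeds with probability at least $\rho_0$ from every point of $K$.

Moreover, *every* plan in the list that has the signature of $K$ raises an alarm with probability $O(1/n)$ when started in $K$. Indeed, the couplings above did not use the inequalities in (A) and (B).

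*Step 7. Conclusion.* In a *round*, Player 2 runs $D_n$. She then runs a plan chosen uniformly among those in the list that have the recorded signature. If there is no such plan, the round ends. There is $\rho>0$ such that, for all large $n$:

- Against every strategy, the expected loss at the risky stages of a round is at most $\varepsilon\,\mathbf P(\text{exit})+o(1)$.
- Against every $A\in\mathcal A_k$, from every configuration, the round ends in an exit or never ends with probability at least $\rho$. It raises an alarm with probability $o(1)$.

Choose $N$ with $(1-\rho)^N\le1/4$. The epoch consists of $N$ rounds, unless an exit or an alarm ends it earlier. Keeping $N$ fixed, choose $n$ so large that two bounds hold. First, the expected loss at risky stages is at most $2\varepsilon$ against every strategy; this is possible because an epoch contains at most one exit. Second, against $\mathcal A_k$ the probability of an alarm is at most $\min\{1/4,\varepsilon/2\}$.

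An infinite epoch ends with an infinite plan for (B), which gives (i). Inequality (5) gives (ii) and the first part of (iii). If the epoch ends with $W=c$, then either an alarm was raised, or all $N$ rounds ended without an exit. Against $\mathcal A_k$ this has probability at most $1/4+1/4$. $\square$

**3.3. Proofs of the main results.**

PROOF OF THEOREM 2.1. Let $w^-$ and $w^+$ be the functions given by Proposition 3.1. They satisfy (a) and (c), and by Proposition 3.2 they satisfy (b) and (d).

Let $w$ be any $1$-stable function. The strategy in (a) belongs to some $\mathcal A_k$. Playing it against the strategy that Proposition 3.2 provides for $w$ gives $w^-(s)-\varepsilon\le w(s)+\varepsilon$. Hence $w^-\le w$. In the same way, (c) and Proposition 3.2 show that $w^+\le w$ for every stable $w$. The displayed equalities follow from $\mathcal S_{BR}\subseteq\mathcal S_A$ and $\underline\gamma\le\overline\gamma$. $\square$

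PROOF OF COROLLARY 2.1. If $F$ is excludable against either class with distance $\delta$, then the min-max level of $g_\delta$ against that class is zero. Conversely, by Markov's inequality, $\mathbf E[\limsup g_\delta(\bar u_n)]\le\varepsilon/2$ implies that $\liminf d(\bar u_n,F)\ge\delta/2$ with probability at least $1-\varepsilon$.

If $F$ is approachable with either class, then the max-min level of every $g_\delta$ is one. Conversely, $\mathbf E[\liminf g_\delta(\bar u_n)]\ge1-\varepsilon$ implies that $\limsup d(\bar u_n,F)\le\delta$ with probability at least $1-\varepsilon$. The corollary now follows from Theorem 2.1. $\square$

REMARK 3.1. Suppose that there is one state and that the closed set $F$ contains no convex approachable set. By [10, Lemma 3.1], neither does its closed $\delta$-neighborhood, for some $\delta>0$. Then $w=0$ is stable for $g_\delta$. By (4), one strategy of Player 2 ensures that $\liminf d(\bar u_n,F)\ge\delta/2$ almost surely against every automaton. Thus $F$ is excludable against automata in the sense of [10, Definition 2.2].

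PROOF OF COROLLARY 2.2. We may take $g(z)=\min\{1,\max\{0,z\}\}$. A set $E$ on which $w=c$ is part of an $\eta$-trap if and only if $c<1$ and there are $c'>c$, $h$, and $(x_s)$ satisfying (T1) and
$$u(s,x_s,y)-ph(s,x_s,y)+h(s)\ge c',\qquad\forall s\in E,\ \forall y\in Y_\eta(s).\tag{10}$$
For necessity, take $\theta=-1$ and $c'=\min C$. For sufficiency, take $C=[c',\max\{c',1\}]$, and for $\theta=1$ use the same $(x_s)$ with $h=0$.

By (10) and the strong law for martingale differences, the stationary strategy $(x_s)$ yields $\liminf\bar u_n\ge c'$ on the event in Lemma 3.1. It can therefore serve as $\sigma^E$ in the proof of Proposition 3.1. That proof then goes through with stationary strategies in the definition of $\mathcal W_\rho$, which gives the first assertion.

By (10), both notions of stability are expressed by first-order formulas over the reals in $(w,p,u)$. So is the property of being the least such function. The remaining assertions follow from Tarski's effective elimination of quantifiers. $\square$

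PROOF OF COROLLARY 2.3. It suffices to show that $w^-$ is stable. If it is constant, then $Y_\eta(s)=\Delta(J)$ for all $\eta$ and $s$, so every $\eta$-trap is a $1$-trap.

Suppose that at each state at most one player influences the transition. Let $(E,C)$ be an $\eta$-trap for $w^-$, fix $\theta$, and take $(x_s)$ and $h$ as in Definition 2.2. If Player 2 has no influence at $s\in E$, then $Y_0(s)=\Delta(J)$, because $Y_0(s)$ is nonempty. If Player 1 has no influence at $s$, then every action $j$ that keeps the play in $E$ belongs to $Y_0(s)$.

In both cases the inequality in (T2) holds for every pure action that keeps the play in $E$. By (T1), it holds for all pure actions once $h$ is replaced by $h-\Lambda w^-$ with $\Lambda$ large. Thus $(E,C)$ is a $1$-trap, a contradiction. $\square$
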